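# Which concept classes have p-sufficient statistics?

Claude

*Autonomous unpublished manuscript*

## A characterization of distribution-free learning from non-adaptive statistical queries

**Abstract**

We determine which classes of Boolean concepts on a finite domain can be learned, under every distribution, from approximate values of polynomially many averages chosen before any example is seen. The target belongs to the class, hypotheses are unrestricted, and running time is not counted. Up to polynomial factors, this is also the model of non-interactive locally private learning.

A class is learnable in this sense if and only if two factorization norms are polynomial. One concerns pairs of concepts, and the other concerns points at which one concept of a list differs from all the rest. The second condition cannot be dropped in general. If one list of averages must serve every accuracy, a condition on pairs alone is necessary and sufficient.

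For every fixed error below $1/4$, we also show that the inverse precision needed is $2^{\Theta(\sqrt n)}$ for monomials together with clauses, and $2^{\Theta(\gamma^{-1/2})}$ for halfspaces of margin $\gamma$ in dimension at least $1/\gamma$.

*Keywords:* Concept learning; Sufficient statistics; Statistical queries; Local privacy; Factorization norms

**Contents**

1. Introduction
2. Preliminaries
3. Discriminants and locators
4. The learning algorithm
5. Conclusions and open problems

Appendix A

## 1. Introduction

Suppose that the examples of an unknown concept cannot be stored. We may keep some running averages, subject to two rules:

- the quantities to be averaged are chosen before the first example arrives;
- the averages are read with limited precision.

For which concept classes does enough information survive?

It does for monomials. We record how often each literal is false on a positive example, and conjoin the literals for which this almost never happens. Clauses are handled symmetrically. Now suppose that the target is either a monomial or a clause. We obtain two candidates, one of them accurate. One more average would tell us which, but we could not have named that average in advance. We shall prove that this obstacle has an exponential cost.

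Apolloni and Gentile [1] introduced the name *p-sufficient statistics* for a polynomial list of frequencies that carries the information needed for learning. They constructed such statistics for $k$-term DNF under their butterfly distributions. For monotone formulas, all their frequencies can be requested in advance. Their wider aim was to bring the theory of sufficiency into PAC learning. A central result of the classical theory, the Darmois–Koopman–Pitman theorem [12], identifies the regular families that have sufficient statistics of bounded dimension. We ask the corresponding question for concept classes.

In Kearns' model [11], this is the question of which classes are learnable from *non-adaptive* statistical queries. By [10], it is also the question of what can be learned under local differential privacy without interaction. Polynomial margin complexity is necessary for classes closed under negation [3], but a large margin is not sufficient [2]. The agnostic case was characterized in [4], where the realizable case was left open.

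Our answer uses two kinds of real functions.

- A *discriminant* of two concepts is essentially non-negative on the examples of the first and non-positive on those of the second, with a gap wherever they disagree.
- A *locator* for a list of concepts assigns a function to each member. The function is large where that member stands alone, while the average of the functions is small everywhere.

Theorem 1 states that a class on a finite domain has p-sufficient statistics exactly when both kinds of functions can be chosen with polynomial factorization norm, the lists having polynomial length. Theorem 2 treats a single statistic of polynomial dimension that serves all accuracies. In that case discriminants suffice, and one rule learns every learnable class: take any concept compatible with the statistic and reverse its label on outliers. Neither theorem bounds running time or requires the hypothesis to lie in the class.

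The main difficulty is that exponentially many targets may be compatible with the same averages. Their example distributions can be nearly disjoint in pairs and still contradict each other collectively. We overcome this in two steps. Third moments show that the discriminant of two compatible targets nearly vanishes under *every* compatible distribution. The remaining contradictions must then come from isolated dissenting concepts, and locators bound those.

The paper is arranged as follows. Section 2 fixes the model. Section 3 shows that discriminants and locators are necessary. Section 4 shows that they suffice, states the bounds for particular classes, and compares them with earlier work. Section 5 lists open questions. The bounds of Theorems 3–5 are proved in Appendix A.

## 2. Preliminaries

### 2.1. The learning problem

Let $X$ be finite and $Z=X\times\{-1,+1\}$. A concept is a map $c:X\to\{-1,+1\}$, with graph $G(c)\subseteq Z$. A distribution $P$ on $Z$ is *realized* by $c$ if it is supported on $G(c)$. We write $Pf$ for the integral of $f$ under $P$.

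A hypothesis $h:X\to[0,1]$ gives the probability of answering $+1$. Its loss is
$$\ell_h(x,+1)=1-h(x),\qquad \ell_h(x,-1)=h(x),$$
and its error is $P\ell_h$. Rounding $h$ to a Boolean hypothesis at most doubles the error.

**Definition 1.** A *statistic* is a map $\Phi$ from $Z$ to the unit ball of a Hilbert space. It is *$(\varepsilon,\tau)$-sufficient* for a family of distributions if every subfamily whose means $P\Phi$ are pairwise within distance $\tau$ has a common hypothesis of error at most $\varepsilon$.

Let $S_\varepsilon$ be the infimum of $1/\tau$ over all such statistics, with $\tau\le1$. For a class $C$, the quantity $S_\varepsilon(C)$ refers to all distributions realized by members of $C$.

For sequences of classes $C_n$ we always assume $\log|X_n|\le\mathrm{poly}(n)$. Such a sequence *has p-sufficient statistics* if $S_\varepsilon(C_n)\le\mathrm{poly}(n,1/\varepsilon)$.

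This is an operational notion, different from Fisher's sufficiency. A non-adaptive statistical query algorithm chooses functions $\phi_1,\dots,\phi_q:Z\to[-1,1]$, receives their means within a tolerance $\alpha$, and outputs a hypothesis. The next lemma shows that Definition 1 measures the cost of such algorithms.

**Lemma 1.**

(a) *If a randomized non-adaptive algorithm with $q$ queries of tolerance $\alpha\le1$ has expected error at most $\varepsilon$, then $S_{2\varepsilon}\le\alpha^{-1}\sqrt{q/\varepsilon}$.*

(b) *An $(\varepsilon,\tau)$-sufficient statistic yields a deterministic non-adaptive algorithm of error at most $\varepsilon$, with $q=O(\tau^{-4}\log|Z|)$ queries of tolerance $\tau/(8\sqrt q)$.*

**Proof.** (a) Regard $\Phi=q^{-1/2}(\phi_1,\dots,\phi_q)$ as a square-integrable function of the random seed. Take a subfamily whose means have diameter at most $\alpha\sqrt{\varepsilon/q}$, and answer the queries according to a fixed member. By Markov's inequality, these answers are legal for any other given member with probability at least $1-\varepsilon$. The average output therefore has error at most $2\varepsilon$ on every member.

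(b) The Johnson–Lindenstrauss lemma [8] gives vectors $\Phi'(z)\in\mathbb R^q$ whose inner products are within $\tau^2/8$ of those of the $\Phi(z)$. Hence
$$\|(P-P')\Phi\|^2\le\|(P-P')\Phi'\|^2+\tau^2/2 .$$
Query the coordinates of $\Phi'/2$. Two distributions compatible with the answers satisfy $\|(P-P')\Phi'\|\le\tau/2$, so Definition 1 supplies a hypothesis. □

### 2.2. Factorization norms

**Definition 2** (see [13]). For a family $\mathcal F$ of real functions on a finite set, $\gamma_2(\mathcal F)$ is the least $\Lambda$ with the following property. There is a single map $\Phi$ into a Euclidean unit ball such that each $F\in\mathcal F$ equals $\langle u_F,\Phi\rangle$ for some $\|u_F\|\le\Lambda$.

This norm is subadditive under sums of functions and submultiplicative under products. Polynomials of degree $t$ in $n$ Boolean variables, with absolute coefficient sum at most $A$, form a family of norm at most $A(n+1)^{t/2}$.

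We use the minimax theorem for functions that are affine in each of two arguments, both ranging over compact convex sets of finite dimension.

## 3. Discriminants and locators

### 3.1. Discriminants

We borrow the word from [1], where it denotes a different object.

**Definition 3.** A *$\delta$-discriminant* of $(c,c')$ is a function $F:Z\to\mathbb R$ such that

- $F\ge-\delta$ on $G(c)$ and $F\le\delta$ on $G(c')$;
- $F(x,c(x))-F(x,c'(x))\ge1$ whenever $c(x)\ne c'(x)$.

Let $\mathrm{Disc}_\delta(C)$ be the least $\gamma_2$ norm of a family containing a $\delta$-discriminant of every pair from $C$.

**Lemma 2.** *Let $\Phi$ be $(\varepsilon,\tau)$-sufficient for $C$, with $\varepsilon\le1/4$. Every pair from $C$ has a $2\varepsilon$-discriminant $\langle u,\Phi\rangle+b$ with $\|u\|,|b|\le3/\tau$.*

**Proof.** Let $P,P'$ be realized by $c,c'$. Then
$$\min_h\,(P\ell_h+P'\ell_h)\le2\varepsilon+\|P\Phi-P'\Phi\|/\tau .$$
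Indeed, sufficiency applies if the distance is at most $\tau$, and otherwise we take $h=1/2$.

Write the last term as a maximum over vectors $v$ with $\|v\|\le1/\tau$. The minimax theorem gives a hypothesis $h$ and a function $f=\langle v,\Phi\rangle$ such that $a+a'\le2\varepsilon$, where
$$a=\max_{G(c)}(\ell_h-f),\qquad a'=\max_{G(c')}(\ell_h+f).$$
Put $g=f+(a-a')/2$. The added constant has absolute value at most $1/2+1/\tau$.

We have $g\ge\ell_h-\varepsilon$ on $G(c)$ and $g\le\varepsilon-\ell_h$ on $G(c')$. The losses of the two labels of a point sum to $1$, so the gap at each disagreement is at least $1-2\varepsilon\ge1/2$. Take $F=2g$. □

### 3.2. Locators

Fix a label $y$ and a list $c_1,\dots,c_M$ from $C$, with repetitions allowed. The *private set* of its $i$th member is
$$A_i=\{x:\ c_i(x)=y,\ \ c_j(x)=-y\text{ for all }j\ne i\}.$$
Lists with non-empty private sets are relatives of the stars of Hanneke and Yang [7].

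**Definition 4.** An *$\varepsilon$-locator* for this label and list consists of functions $L_1,\dots,L_M:X\to\mathbb R$ such that

- $L_i\ge0$ on $c_i^{-1}(y)$ and $L_i\ge1$ on $A_i$;
- $\frac1M\sum_iL_i\le\varepsilon$ everywhere.

Let $\mathrm{Loc}_\varepsilon(C)$ be the least $K$ such that, for some positive integer $M\le K$, a family of $\gamma_2$ norm at most $K$ contains an $\varepsilon$-locator for each label and each list of length $M$.

**Lemma 3.** *Let $\Phi$ be $(\varepsilon,\tau)$-sufficient for $C$, and let $M=\lceil\max\{8/\tau,1/\varepsilon\}\rceil$. Each label $y$ and list of length $M$ has a $5\varepsilon$-locator $L_i=\langle w_i,\Phi(\cdot,y)\rangle+b_i$ with $\|w_i\|,|b_i|\le2M$.*

**Proof.** If some $c_i$ never takes the value $y$, let that $L_i$ be $-M$ and let the others be $1$.

Otherwise, take any distributions $D_i$ on $c_i^{-1}(y)$. Put $v_i=D_i\Phi(\cdot,y)$, and let $\bar v$ be the average of the $v_i$. Define
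$$\alpha=\frac1M\sum_iD_i|_{A_i},\qquad \rho=\alpha(X)\le1 .$$
We claim that
$$\rho\le5\varepsilon+\frac4{\tau M}\sum_i\|v_i-\bar v\|. \tag{1}$$

Let $I=\{i:\|v_i-\bar v\|\le\tau/4\}$, and let $\beta$ be the fraction of indices outside $I$. The last term of (1) is at least $\beta$, so we may assume that $I$ is non-empty.

Let $P_i$ be the distribution $(D_i+\alpha)/(1+\rho)$, labelled by $c_i$. This concept gives the label $-y$ to all of $\alpha$ except a part of mass at most $1/M$. Thus $(1+\rho)P_i\Phi$ is within $2/M$ of $v_i+\alpha\Phi(\cdot,-y)$. For $i\in I$, the means $P_i\Phi$ are therefore pairwise within $\tau/2+4/M\le\tau$.

Let $h$ have error at most $\varepsilon$ on all these $P_i$. For $i\in I$ we have $D_i\ell_h(\cdot,y)\le2\varepsilon$, whence
$$\alpha\ell_h(\cdot,y)\le2\varepsilon+\beta .$$
Any single $i\in I$ also gives
$$\alpha\ell_h(\cdot,-y)\le2\varepsilon+1/M .$$
The two left sides sum to $\rho$, which proves (1).

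Apply the minimax theorem to (1). There are vectors $u_i$ of norm at most $4/\tau$, with average $\bar u$, such that for all choices of the $D_i$,
$$\frac1M\sum_i\bigl(D_i(A_i)-\langle u_i-\bar u,v_i\rangle\bigr)\le5\varepsilon .$$
Set $w_i=u_i-\bar u$, and let $b_i$ be the maximum of $1_{A_i}-\langle w_i,\Phi(\cdot,y)\rangle$ on $c_i^{-1}(y)$. Then $L_i\ge1_{A_i}$ on that set. The $w_i$ sum to zero, and the average of the $b_i$ is at most $5\varepsilon$. Finally, $\|w_i\|\le8/\tau$ and $|b_i|\le1+8/\tau$. □

## 4. The learning algorithm

### 4.1. Outline of the algorithm

Suppose that every pair has a $\delta$-discriminant $\langle u,\Phi_1\rangle$ with $\|u\|\le\Lambda$, where $0<\delta\le1\le\Lambda$. Put
$$\tau=\tfrac12(\delta/\Lambda)^3 .$$

In the general version, let $K=\mathrm{Loc}_\varepsilon(C)$ and $\delta=\sqrt{\varepsilon/(32K)}$. Let $\Phi_2$ be a map on $X$ representing the locators for lists of length $M\le K$. The learner uses the statistic
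$$\Psi(x,y)=\tfrac12\Bigl(\Phi_1(x,y)^{\otimes2},\ \Phi_1(x,y)^{\otimes3},\ 1_{y=+1}\Phi_2(x),\ 1_{y=-1}\Phi_2(x)\Bigr).$$

In the version for fixed dimension, shown in square brackets, $\delta$ is a free parameter and the last two components are omitted.

```
SUMMARY_LEARNING
  a = the mean of Ψ, read within distance τ/2;
  W = all distributions Q realized in C with ||QΨ − a|| ≤ τ/2;
  return RECONCILE(W)    [return FLIP(W)];
end
```

The true distribution belongs to $W$, and the means of $\Psi$ over $W$ are pairwise within $\tau$. Call a concept *compatible* if it realizes a member of $W$.

### 4.2. Description and analysis of the routines

Both routines rely on the following lemma.

**Lemma 4.** *Let $F$ be the chosen discriminant of two compatible concepts. Then $QF^2\le4\delta^2$ for every $Q\in W$.*

**Proof.** Let the two concepts realize $P,P'\in W$. Over $W$, the mean of $F^j$ varies by at most $2\tau\Lambda^j\le\delta^j$, for $j=2,3$.

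Since $F\le\delta$ on the support of $P'$,
$$PF^3\le P'F^3+\delta^3\le2\delta^3 .$$
On the support of $P$ we have $F\ge-\delta$, and so $|F|^3\le F^3+2\delta^3$. Hence $P|F|^3\le4\delta^3$, and
$$PF^2\le4^{2/3}\delta^2\le3\delta^2 .$$
Passing from $P$ to $Q$ adds at most $\delta^2$. □

Using the first moment in place of the third would give only $PF^2=O(\delta\Lambda)$. That is useless when $\Lambda\ge1/\delta$.

#### 4.2.1. General statistics

```
RECONCILE(W)
  return a hypothesis that minimizes the largest error over W;
end
```

Fix a finitely supported prior on pairs $(P,c)$, where $P\in W$ is realized by $c\in C$. Let $\bar P$ be the resulting mixture. Its *conflict measure* is
$$\omega(x)=\min\{\bar P(x,+1),\bar P(x,-1)\}.$$
The least error attainable on $\bar P$ is $\omega(X)$. By the minimax theorem, a bound on $\omega(X)$ for all priors is a bound on the error of RECONCILE.

**Lemma 5.** *Any two compatible concepts disagree on a set of $\omega$-measure at most $16\delta^2$.*

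**Proof.** Let $F$ be their discriminant. At each disagreement $x$, some label $y$ has $|F(x,y)|\ge1/2$. Thus $\omega(x)\le4\bar P(x,y)F(x,y)^2$. Sum over $x$ and use $\bar PF^2\le4\delta^2$, which follows from Lemma 4. □

**Lemma 6.** *For every prior, $\omega(X)\le4\varepsilon$. Hence RECONCILE has error at most $4\varepsilon$.*

**Proof.** Fix $P_0\in W$, realized by $c_0$. For a label $y$, let $\omega_y$ be the restriction of $\omega$ to $c_0^{-1}(-y)$. By Lemma 5, every compatible $c$ satisfies
$$\omega_y(c^{-1}(y))\le16\delta^2. \tag{2}$$
Put $g(x)=\omega_y(x)/\bar P(x,y)\in[0,1]$, with $0/0=0$.

Draw $(P_1,c_1),\dots,(P_M,c_M)$ independently from the prior. Let $A_i$ be the private sets for the label $y$. Since $P_i(x,y)>0$ implies $c_i(x)=y$,
$$P_i(A_i\times\{y\})\ge\sum_xP_i(x,y)\,g(x)\Bigl(1-\sum_{j\ne i}1_{c_j(x)=y}\Bigr).$$
Taking expectations, and using independence and (2), we get
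$$\mathbb E\,P_i(A_i\times\{y\})\ge\omega_y(X)-16M\delta^2. \tag{3}$$

For each outcome, take the locator of the list and extend its functions to $Z$ by the value zero on the label $-y$. Their means vary over $W$ by at most $2\tau K\le\varepsilon$. Therefore
$$\frac1M\sum_iP_i(A_i\times\{y\})\le\frac1M\sum_iP_iL_i\le\varepsilon+P_0\Bigl(\frac1M\sum_iL_i\Bigr)\le\varepsilon+\varepsilon P_0(X\times\{y\}).$$
Combine this with (3) and add over the two labels. The result is
$$\omega(X)\le3\varepsilon+32M\delta^2\le4\varepsilon. \qquad\square$$

#### 4.2.2. Statistics of fixed dimension

Suppose now that $\Phi_1$ takes values in $\mathbb R^d$.

```
FLIP(W)
  choose any P0 in W and a concept c0 in C realizing it;
  Σ = P0(Φ1 Φ1ᵀ) + (δ/Λ)² I;
  call z an outlier if Φ1(z)ᵀ Σ⁻¹ Φ1(z) ≥ 1/(20δ²);
  on x, answer −c0(x) if (x, c0(x)) is an outlier, and c0(x) otherwise;
end
```

**Lemma 7.** *FLIP has error at most $20d\delta^2$.*

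**Proof.** Let $P\in W$ be realized by $c$, and let $F=\langle u,\Phi_1\rangle$ be the discriminant of $(c,c_0)$. Lemma 4 gives $u^T\Sigma u\le5\delta^2$. By the Cauchy–Schwarz inequality, every $z$ with $|F(z)|\ge1/2$ is an outlier.

Suppose FLIP errs at $x$. If $c(x)=c_0(x)$, then $(x,c(x))$ is an outlier. If $c(x)\ne c_0(x)$, then $(x,c_0(x))$ is not an outlier, and the gap of $F$ forces $(x,c(x))$ to be one. So the error is at most the $P$-probability of an outlier.

The second-moment matrices of $P$ and $P_0$ differ in norm by at most $2\tau\le(\delta/\Lambda)^2$. Hence $P(\Phi_1\Phi_1^T)\preceq\Sigma$, and $P(\Phi_1^T\Sigma^{-1}\Phi_1)\le d$. Markov's inequality completes the proof. □

### 4.3. The cost of learning

**Theorem 1.** *Let $C$ be a class of Boolean concepts on a finite domain, and let $0<\varepsilon\le1/4$.*

(a) $\mathrm{Disc}_{2\varepsilon}(C)=O(S_\varepsilon(C))$ *and* $\mathrm{Loc}_{5\varepsilon}(C)=O(S_\varepsilon(C)+1/\varepsilon)$*, with absolute constants.*

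(b) *With $\delta=\sqrt{\varepsilon/(32\,\mathrm{Loc}_\varepsilon(C))}$,*
$$S_{4\varepsilon}(C)\le2\left(\frac{\max\{1,\mathrm{Disc}_\delta(C)\}}{\delta}\right)^3 .$$

*Consequently, if $\log|X_n|\le\mathrm{poly}(n)$, the following are equivalent:*

(i) *$C_n$ has p-sufficient statistics;*

(ii) *$C_n$ is learnable under every distribution, with unrestricted hypotheses and time, from $\mathrm{poly}(n,1/\varepsilon)$ non-adaptive statistical queries of inverse polynomial tolerance;*

(iii) *$\mathrm{Disc}_\varepsilon(C_n)$ and $\mathrm{Loc}_\varepsilon(C_n)$ are bounded by $\mathrm{poly}(n,1/\varepsilon)$.*

**Proof.** For (a), apply Lemmas 2 and 3, using the maps $(\Phi,1)/\sqrt2$ and $(\Phi(\cdot,+1),\Phi(\cdot,-1),1)/\sqrt3$ in Definition 2.

For (b), the proofs of Lemmas 4–6 use only that the means of $\Psi$ over $W$ are pairwise within $\tau$. So $\Psi$ is $(4\varepsilon,\tau)$-sufficient.

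These bounds show that (i) is equivalent to (iii). Lemma 1 shows that (i) is equivalent to (ii). □

For a fixed privacy parameter, non-interactive locally private algorithms and non-adaptive statistical query algorithms simulate each other with polynomial overhead [10]. Thus (iii) also characterizes polynomial sample complexity in that model.

In Theorem 1 the statistic may change with the accuracy. The next result is closer to the classical setting, where it may not.

**Theorem 2.** *For classes $C_n$ of Boolean concepts on finite domains, the following are equivalent:*

(i) *for each $n$, one statistic of dimension $\mathrm{poly}(n)$ is $(\varepsilon,1/\mathrm{poly}(n,1/\varepsilon))$-sufficient for every $\varepsilon\in(0,1]$;*

(ii) *for each $n$, there is one statistic $\Phi$ of dimension $\mathrm{poly}(n)$ such that, for every $\delta\in(0,1]$, every pair has a $\delta$-discriminant $\langle u,\Phi\rangle$ with $\|u\|\le\mathrm{poly}(n,1/\delta)$.*

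**Proof.** Lemma 2 derives (ii) from (i), at the cost of one constant coordinate. Conversely, let $\Phi$ have dimension $d$, and apply Lemma 7 with $\delta^2=\varepsilon/(20d)$. The statistic $\Psi$ has dimension $d^2+d^3$ and does not depend on $\varepsilon$. □

Theorem 1 also yields a simple criterion that involves no dimension.

**Corollary 1.** *Suppose that each $c\in C$ has a function $Q_c$ with $Q_c=0$ on $c^{-1}(+1)$ and $|Q_c|\ge1$ elsewhere. If $\gamma_2(\{Q_c\})\le\Lambda$, where $\Lambda\ge1$, then $S_\varepsilon(C)\le\mathrm{poly}(\Lambda/\varepsilon)$.*

**Proof.** A $0$-discriminant of $(c,c')$ is given by $F(\cdot,+1)=Q_{c'}^2-Q_c^2$ and $F(\cdot,-1)=0$.

Take $\varepsilon\le1/4$ and a list of length $M=\lceil\Lambda^2/\varepsilon\rceil$. Write its functions as $Q_i=\langle u_i,\Phi\rangle$. For $y=+1$, a locator is
$$L_i=\frac2M\sum_jQ_j^2-2Q_i^2 .$$

For $y=-1$, put $U=\sum_iu_iu_i^T$ and $H=(\Lambda^2I+U)^{-1}$. Define
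$$v_i=\Lambda^2Hu_i=u_i-\sum_j(u_j^THu_i)\,u_j,\qquad L_i=4\langle v_i,\Phi\rangle^2 .$$
Since $U\succeq u_iu_i^T$, we have $u_i^THu_i\le1/2$. On $A_i$ every $Q_j$ with $j\ne i$ vanishes, so $L_i\ge1$ there. Moreover,
$$\sum_iv_iv_i^T=\Lambda^4HUH\preceq(\Lambda^2/4)I,$$
so the average of the $L_i$ is at most $\Lambda^2/M\le\varepsilon$.

All these families have norm $O(\Lambda^2)$, and Theorem 1 applies. □

For example, for a union of $k$ boxes in $\{1,\dots,2^n\}^n$, let $Q_c(x)$ be the product, over the boxes, of the number of coordinates in which $x$ leaves the box. Decomposition into dyadic intervals gives $\Lambda=n^{O(k)}$. For fixed $k$, these classes have p-sufficient statistics under all distributions, and so does $k$-term DNF.

We turn to lower bounds. Definition 1 also makes sense on the unit ball of $\mathbb R^d$. A distribution there has *margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ on its support.

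**Theorem 3.** *Fix $0<\varepsilon<1/4$ and $0<\eta<1$.*

(a) *For the class of all monomials and all clauses in $n$ variables, $S_\varepsilon=2^{\Theta(\sqrt n)}$.*

(b) *For the distributions of margin $\gamma$ in any dimension $d\ge1/\gamma$, $S_\varepsilon=2^{\Theta(\gamma^{-1/2})}$ as $\gamma\to0$.*

(c) *For every statistic of examples in $n$ Boolean variables, there are two distributions whose means are within $2^{-\Omega(\sqrt n)}$, such that the first is realized by a monomial and every monomial has error at least $(1-\eta)/2$ on the second.*

By (a), the union of two classes with p-sufficient statistics need not have them. By (c), a class can have p-sufficient statistics although no statistic read with inverse polynomial precision can test whether the class fits the data.

**Theorem 4.** *For every statistic of examples in $n$ Boolean variables, there are three distributions, each realized by a 2-term DNF, whose means are pairwise within $2^{-\Omega(\sqrt n)}$, such that no 2-term DNF has error below $1/36$ on two of them.*

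The last result shows that Theorem 1 needs locators.

**Theorem 5.** *For infinitely many $n$ there are classes $C_n$ on $\{0,1\}^n$ with $\mathrm{Disc}_\delta(C_n)\le\mathrm{poly}(n,1/\delta)$ and $S_{1/60}(C_n)\ge2^{n^{\Omega(1)}}$.*

### 4.4. Comparison with earlier results

The closest work is that of Edmonds, Nikolov and Pitassi [4], which builds on [5]. They characterize agnostic learning and realizable *refutation* by factorization norms, with one function for each concept. They show that refutation implies learning in the realizable case, and leave open both the converse and a characterization of realizable learning. Theorem 1 supplies a characterization. Corollary 1 and Theorem 3(c) disprove the converse, where refutation means telling realizable data from data that every concept fits badly. The use of $\gamma_2$ and duality in this model comes from those papers. To our knowledge, the two conditions above and the proof that they suffice are new.

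Feldman [6] characterized adaptive statistical query complexity. Daniely and Feldman [3] showed that margin complexity governs classes closed under negation when only the label-dependent queries must be non-adaptive.

Dagan and Feldman [2] used moment matching to prove a lower bound exponential in $\gamma^{-2/5}$ for margin $\gamma$. For errors below $1/4$, Theorem 3(b) determines the exponent to be $1/2$. Our lower bounds also match moments, using standard tools from [14, 15, 17]. The upper bound uses the familiar one-sided Chebyshev approximation; compare [9].

Pitt and Valiant [16] proved that proper learning of 2-term DNF is NP-hard. Theorem 4 shows that, with non-adaptive statistics, unlimited computation does not help. Proper learning from such statistics therefore needs a restriction on the distribution, such as the one made in [1].

## 5. Conclusions and open problems

Up to polynomial factors, learning from averages fixed in advance can fail for two reasons. Two targets may contradict each other without this showing in the averages. Alternatively, many targets may each hide an exception of their own. For a statistic of fixed dimension, adding second and third moments removes the second obstacle once the first is absent.

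Three questions remain:

(i) $\mathrm{Disc}_\delta$ is the value of a semidefinite program of size polynomial in $|C|$ and $|X|$, whereas the program for locators ranges over $|C|^M$ lists. Can the latter be made smaller?

(ii) When can RECONCILE or FLIP be carried out in polynomial time?

(iii) What are the corresponding characterizations for proper learning and for a bounded number of rounds?

## Appendix A

We first record two tools. The first is the dual form of the argument of Nisan and Szegedy [15].

**Lemma A.1.** *Let $0<\eta<1$ and $2r^2\le\eta m$. There are reals $\lambda_1,\dots,\lambda_m$ with $\sum_j|\lambda_j|\le1/(1-\eta)$ such that $f(0)=\sum_j\lambda_jf(j)$ for every polynomial $f$ of degree at most $r$.*

*Hence there are distributions $\mu$ on $\{0,\dots,m\}$ and $\nu$ on $\{1,\dots,m\}$ with the same first $r$ moments and with $\mu(0)\ge1-\eta$.*

**Proof.** Suppose $|f|\le1$ on $\{1,\dots,m\}$, and let $A=\max_{[0,m]}|f|$. Markov's inequality for polynomials gives $|f'|\le2r^2A/m\le\eta A$ on $[0,m]$. Each point of this interval is within distance $1$ of $\{1,\dots,m\}$, so $A\le1+\eta A$. Thus $|f(0)|\le1/(1-\eta)$, and the Hahn–Banach theorem gives $\lambda$.

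Normalize the positive part of $\lambda$ to obtain $\nu$. Add a unit mass at $0$ to the negative part and normalize to obtain $\mu$. □

The second tool is a form of Sherstov's pattern matrix bound [17]. Arrange $2km$ variables in pairs $(x_{j,1},x_{j,2})$. A *pattern* $\theta=(a,b)\in\{1,2\}^{km}\times\{0,1\}^{km}$ selects the bits $z_j=x_{j,a_j}\oplus b_j$. Split $z$ into $k$ blocks of length $m$, and let $N=(N_1,\dots,N_k)$ count the ones in the blocks. Each condition $N_i=0$ is a monomial in $x$.

A distribution $R$ of $(N,y)$ lifts to a distribution $R^\theta$ of $(x,y)$ by choosing $x$ uniformly with the given counts. If $n>2km$, the remaining variables are set to zero.

**Lemma A.2.** *Suppose that $R$ and $R'$ give the same mean to $1_{y=y_0}f(N)$ for each label $y_0$ and each polynomial $f$ of degree at most $r$. Then every statistic satisfies*
$$\mathbb E_\theta\|R^\theta\Phi-R'^\theta\Phi\|\le4\cdot2^{-r/2}.$$

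**Proof.** Fix a label $y_0$. Let $\psi(S)$ be the difference between the two means of $1_{y=y_0}\chi_S(z)$, where $\chi_S$ is the parity character of $S$. Then $|\psi(S)|\le2$. The mean of $\chi_S(z)$ given $N$ is a polynomial of degree at most $|S|$ in $N$ [14]. Hence $\psi(S)=0$ for $|S|\le r$.

Let $\widehat\Phi$ denote the Fourier coefficients of $\Phi(\cdot,y_0)$, and put $S_a=\{(j,a_j):j\in S\}$. The unselected bits are uniform, so this label contributes
$$\sum_S\psi(S)\chi_S(b)\widehat\Phi(S_a)$$
to the difference. Its squared norm, averaged over $b$, is $\sum_S\psi(S)^2\|\widehat\Phi(S_a)\|^2$.

A given set of variables can equal $S_a$ for only one $S$, and does so with probability at most $2^{-|S|}$. By Parseval's identity, the average over $a$ is at most $4\cdot2^{-r}$. Take square roots and add over the two labels. □

**Proof of Theorem 3.** *Lower bound in* (a). Take $k=2$, $m=\lfloor n/4\rfloor$ and $r=\lfloor\sqrt{\eta m/2}\rfloor$. Give each label probability $1/2$, and draw $(N_1,N_2)$ as follows.

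| | label $+1$ | label $-1$ |
|---|---|---|
| $R$ | $(0,\mu)$ | $(\nu,0)$ |
| $R'$ | $(0,\nu)$ | $(\mu,0)$ |

The lift of $R$ is realized by the monomial $N_1=0$. The lift of $R'$ is realized by the clause $N_2\ne0$. By Lemma A.2, some pattern brings their means within $4\cdot2^{-r/2}$.

On the set $N=(0,0)$, both lifts are uniform with mass at least $(1-\eta)/2$, and their labels are opposite. Every hypothesis therefore has error at least $(1-\eta)/4$ on one of them. For this part, choose $\eta<1-4\varepsilon$.

*Part* (c). Use the same pair. The means of $\nu$ and $\mu$ coincide and are at most $\eta m$. So each event $z_j=1$ has probability at most $\eta$ among the positive examples of $R'^\theta$. A monomial containing such a literal has error at least $(1-\eta)/2$.

For any other monomial, let $q$ be the probability that its literals on unselected variables hold. It accepts at most a fraction $q$ of the positive examples, and exactly a fraction $q$ of the set $N=(0,0)$. Its error is at least $(1-q)/2+q(1-\eta)/2\ge(1-\eta)/2$.

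*Upper bound in* (b). For $\gamma\le1/2$, let $T_r$ be the Chebyshev polynomial of degree $r$ and put
$$f(t)=T_r\Bigl(\frac{1+\gamma-2t}{1-\gamma}\Bigr)^2\Big/\;T_r\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^2 .$$
The denominator is at least $e^{4r\sqrt\gamma}/4$. So some $r=O(\gamma^{-1/2}\log(1/\varepsilon))$ gives $f\le\varepsilon/2$ on $[\gamma,1]$. Also $f\ge0$ everywhere, $f(t)\ge1$ for $t\le0$, and the absolute coefficient sum of $f$ is $2^{O(r)}$.

Let $\Phi(x,y)=(2r+1)^{-1/2}\bigl((yx)^{\otimes j}\bigr)_{0\le j\le2r}$. For a unit vector $w$ we have $f(y\langle w,x\rangle)=\langle u_w,\Phi(x,y)\rangle$ with $\|u_w\|\le2^{O(r)}$.

Given a subfamily, take the separating vector $w$ of any one member. If the means are pairwise within a sufficiently small $\varepsilon2^{-O(r)}$, then $f(y\langle w,x\rangle)$ has mean at most $\varepsilon$ under every member. This mean bounds the error of the halfspace defined by $w$.

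*The remaining bounds.* Map $x\in\{-1,1\}^n$ to $(x,\sqrt n)/\sqrt{2n}$. A monomial with $j$ literals and sign vector $s\in\{-1,0,1\}^n$ is separated with margin at least $1/(2n)$ in the direction $(s,(1-j)/\sqrt n)$. Clauses and constants have at least this margin too. Hence the upper bound in (b) gives that in (a), and the lower bound in (a) gives that in (b). □

**Proof of Theorem 4.** Take $k=3$, $m=\lfloor n/6\rfloor$, $\eta=1/2$ and $r=\lfloor\sqrt m/2\rfloor$. For $l\in\{1,2,3\}$, let $R_l$ consist of six groups of mass $1/6$:

- positive group $i$ has $N_i=m$, and its other counts are $0$;
- negative group $i$ has $N_i\sim\nu$ if $i=l$ and $N_i\sim\mu$ otherwise, and its other counts are $m$.

With $\{i,j,l\}=\{1,2,3\}$, the lift of $R_l$ is realized by $(N_l=0)\vee(N_i=N_j=0)$. By Lemma A.2, some pattern makes all three pairwise distances at most $12\cdot2^{-r/2}$.

Suppose that a 2-term DNF has error below $1/36$ on one of the lifts. For each positive group, one of its terms accepts more than a third of that group. So a single term does this for two groups $i$ and $j$. Let $l$ be the third index.

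That term has no literal on the selected bits of blocks $i$ and $j$. Its literals on block $l$ hold when $N_l=0$, and its remaining literals hold with probability above $1/3$. Under both lifts other than $R_l^\theta$, the negative examples with $N_l=0$ have mass at least $1/12$. The error on each of these two lifts therefore exceeds $1/36$. □

**Proof of Theorem 5.** Let $p$ be a large prime and $r=\lfloor\sqrt p\rfloor$. Use $k=p^2+p+r+1$ counts, named $e_{a,b}$, $q_a$, $u_j$ and $s$, where $0\le a,b<p$ and $0\le j<r$. Put
$$\sigma=kp^2,\qquad m=4r^2\sigma+p^2,\qquad n=2km=p^{O(1)} .$$
A count vector is *valid* if $s=0$ and, for every $a$,
$$\sum_be_{a,b}=1,\qquad\sum_j(a^j\bmod p)\,u_j=p\,q_a+\sum_bb\,e_{a,b}.$$
A valid vector *encodes* the polynomial $w$ over $\mathbb F_p$ with coefficients $u_j$, and $e_{a,b}=1$ exactly when $w(a)=b$. Each of the $p^r$ polynomials of degree less than $r$ has a valid encoding $N^w$ with entries at most $p^2$.

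The concept $c_{\theta,w}$ is positive exactly when the counts under the pattern $\theta$ are valid and do not encode $w$. Let $C_n$ consist of all these concepts.

*Discriminants.* For $c=c_{\theta,w}$, let $V$ be the sum of the squared residuals of the validity equations, and put
$$Q_c=V+\Bigl(\frac1p\sum_ae_{a,w(a)}\Bigr)^t .$$
Then $Q_c\ge1$ on negative points. Distinct polynomials agree at fewer than $r$ places, so $0\le Q_c\le p^{-t/2}$ on positive points.

For $\delta\le1$, take $t=\lceil2\log_p(2/\delta)\rceil$. Then $F(\cdot,+1)=2(Q_{c'}-Q_c)$ and $F(\cdot,-1)=0$ define a $\delta$-discriminant of $(c,c')$. The $Q_c$ are polynomials in $x$ of degree at most $\max\{2,t\}$, with absolute coefficient sum $n^{O(t)}$. Hence $\mathrm{Disc}_\delta(C_n)\le n^{O(t)}=\mathrm{poly}(n,1/\delta)$.

*Locators.* Apply Lemma A.1 with $\eta=1/2$ and $4r^2$ nodes, so that $1\le\sum_j|\lambda_j|\le2$.

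For $0\le j\le4r^2$, define a distribution $U_{w,j}$ of counts as follows. Start from $N^w$, set $s=j$, and add to every other count an independent uniform element of $\{0,\dots,j\sigma\}$. The $i$th moment of the uniform law on $\{0,\dots,J\}$ is a polynomial of degree $i$ in $J$. Hence the point mass $U_{w,0}$ and the signed measure $\sum_{j\ge1}\lambda_jU_{w,j}$ have the same moments up to degree $r$.

For $j\ge1$, let $B_j$ have $s=j$ and all other counts independent and uniform on $\{0,\dots,j\sigma+p^2\}$. Pointwise,
$$U_{w,j}\le(1+1/k)^kB_j\le3B_j .$$
With $A=3\sum_j|\lambda_j|\le6$, define
$$B=\frac3A\sum_{j\ge1}|\lambda_j|B_j,\qquad R_w=B+\frac1A\Bigl(U_{w,0}-\sum_{j\ge1}\lambda_jU_{w,j}\Bigr).$$
Then $R_w$ is a probability distribution with the same moments as $B$ up to degree $r$. It puts mass at least $1/6$ on $N^w$, and the rest on invalid vectors. Attach the label $-1$ to all these distributions.

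Suppose that $1/12$-locators of norm at most $K$ exist for lists of some length $M\le p^r$, represented by a map $\Phi$. Choose distinct $w_1,\dots,w_M$. By Lemma A.2, some $\theta$ satisfies
$$\frac1M\sum_i\|R_{w_i}^\theta\Phi-B^\theta\Phi\|\le4\cdot2^{-r/2}.$$
For the list $(c_{\theta,w_i})$ and the label $-1$, the points with counts $N^{w_i}$ are private to the $i$th member. Its locator therefore satisfies
$$\frac16\le\frac1M\sum_iR_{w_i}^\theta L_i\le\frac1{12}+4K\,2^{-r/2}.$$
Thus $\mathrm{Loc}_{1/12}(C_n)\ge\min\{p^r,2^{r/2}/48\}$. Theorem 1(a) gives the bound on $S_{1/60}(C_n)$. □
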